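\documentclass{article}
\usepackage[a4paper,total={6in,10in]}{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cG}{\mathcal G}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\SGD}{\mathrm{SGDRisk}}
\newcommand{\Ridge}{\mathrm{RidgeRisk}}
\newcommand{\Risk}{\mathrm{Risk}}
\newcommand{\Bias}{\mathrm{Bias}}
\DeclareMathOperator{\tr}{tr}

\title{Sharp Guarantees for the Implicit Regularization of\\ Preconditioned SGD in Least Squares Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Su, Zou and Wu proposed a simple preconditioner that makes single-pass stochastic gradient descent (SGD) comparable to ridge regression once the labeled and unlabeled samples are sufficiently large. We determine what this preconditioner achieves at every sample size. First, under a fourth-moment assumption and with known covariance, we find the worst-case ratio of the two risks up to a constant. At bounded signal-to-noise ratio, it is constant for designs with independent coordinates, for every ridge parameter and every penalty matrix. For general designs it can be as large as the sample size. Second, the preconditioner can be estimated from a number of unlabeled points that is at most of the order of the effective dimension, and often polynomially smaller. This number is optimal in the worst case, and the points can be taken from the training set. Third, for sign-symmetric designs the same method dominates early-stopped gradient descent. For Gaussian designs with known covariance, a truncated preconditioner dominates every monotone spectral filter, including principal component regression. On some instances the gain over all these methods is nearly linear in the sample size.
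\end{abstract}

\section{Introduction}
SGD often generalizes well without an explicit penalty, and in least squares this implicit regularization can be measured instance by instance. Zou et al.\ \cite{zou21} showed that single-pass SGD matches ridge regression on some instances and falls far behind on others. The large eigenvalues of the data covariance $H$ limit the stepsize, so directions with small eigenvalues are not learned in one pass.

Su, Zou and Wu \cite{su} addressed this with the preconditioner $(\beta H+I)^{-1}$, or $(\beta\Sigma+I)^{-1}$ where $\Sigma$ is the covariance of an unlabeled sample. Their main theorem says that, at constant signal-to-noise ratio, tuned preconditioned SGD has excess risk within a constant factor of any generalizable ridge solution, provided the sample size $N$ is sufficiently large.

Four restrictions limit this comparison. The threshold on $N$ depends on the ridge parameter and on a critical eigenvalue that itself moves with $N$, so it need not be met by optimally tuned ridge regression. A ridge penalty matrix must commute with $H$ and preserve the order of its eigenvalues. The unlabeled sample is assumed so large that the eigenvectors of $\Sigma$ can be identified with those of $H$. Finally, the ridge lower bound is taken from \cite{zou21,tb}, where it is proved for independent sub-Gaussian coordinates under a sign symmetry, although the comparison is stated under a fourth-moment assumption. Stronger benchmarks have also appeared since: gradient descent (GD) dominates ridge regression \cite{wu}, and principal component regression (PCR) dominates GD \cite{kim}. We therefore ask:
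\begin{center}
\emph{Does one pass of preconditioned SGD match ridge regression and its successors\\ at every sample size, and how much data does the preconditioner need?}
\end{center}

\paragraph{Our contributions.} Let $\rho^2\ge1$ bound the signal-to-noise ratio, let $\lambda$ be the ridge parameter, and let $\hat\lambda\ge\lambda$ be its effective regularization, defined in \eqref{eq:kstar}.
\begin{itemize}
\item For every $N$, every $\lambda>0$ and every penalty matrix, the risk of preconditioned SGD is at most $O(\rho^2+\rho\min\{\hat\lambda/\lambda,N\rho\})$ times that of ridge regression. This ratio is sharp under the fourth-moment assumption. A lower-tail condition on quadratic forms, which holds for independent coordinates, reduces it to $O(\rho^2)$ (Theorems \ref{thm:main} and \ref{thm:sharp}). The proof uses a new ridge lower bound that needs no independence, symmetry or sub-Gaussianity.
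\item It suffices to estimate the preconditioner from $O(r^*)$ unlabeled points, where $r^*$ is the number of leading eigenvalues one must delete to bring the trace down to $\hat\lambda$. No eigenvector has to be estimated accurately, and no data beyond the training set are needed (Theorem \ref{thm:mainest}). In the worst case, no correction of the identity of rank $r^*/4$ suffices (Theorem \ref{thm:rank} and Proposition \ref{prop:ex}).
\item For sign-symmetric designs satisfying the lower-tail condition, SGD with the estimated preconditioner dominates GD (Theorem \ref{thm:gd}), whereas plain SGD and GD are incomparable \cite{wu}. For Gaussian designs with known covariance, a truncated preconditioner dominates all monotone spectral filters, including PCR (Theorem \ref{thm:pcr}). The gain over these methods can be a factor $N/\log^2N$ (Proposition \ref{prop:ex}).
\end{itemize}

\noindent\textbf{Notation.} We write $\la v,w\ra_H=v^\top Hw$ and $\|w\|_H^2=\la w,w\ra_H$. For an operator, $\|A\|$ is the operator norm and $A^+$ is the pseudoinverse. PSD means bounded and positive semidefinite. Unless stated otherwise, $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on the moment constant $\alpha$ below.

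\section{Related Work}
\textbf{Excess risk bounds of ridge regression.} Tsigler and Bartlett \cite{tb} gave matching upper and lower bounds in terms of $\hat\lambda$. Their bias lower bound averages over the signs of the target, and \cite{zou21} replaces this average by a symmetry of the design. Kahal\'e \cite{kahale} proved a lower bound under moment conditions, for a comparison in which $\lambda$ is bounded below. Theorem \ref{thm:ridge} holds for a fixed target and every $\lambda$. It uses leave-one-out identities, which Mourtada and Rosasco \cite{mr} used for upper bounds.

\textbf{Excess risk bounds of SGD.} Zou et al.\ \cite{zou23} analyzed tail-averaged SGD with stepsizes of order at most $1/\tr H$. Theorem \ref{thm:sgd} is a variant of their bound under a finite-horizon stability condition. We prove it through a renewal recursion of the type studied in \cite{paq}.

\textbf{Implicit and explicit regularization.} Wu et al.\ \cite{wu} proved that GD dominates ridge regression and is incomparable with SGD, for independent, symmetric, sub-Gaussian coordinates. Kim et al.\ \cite{kim} gave tight GD bounds on that class and proved that PCR dominates all monotone filters for Gaussian designs. The GD lower bound inside our proof of Theorem \ref{thm:gd} is a fourth-moment counterpart of theirs. The dominating methods in both papers are batch methods. For a single pass, Kahal\'e \cite{kahale} showed that SGD with an initial explicit penalty is within a factor $\log^2N$ of ridge regression. That result needs weaker moments than ours and covers noiseless problems, but it excludes small $\lambda$, which is where preconditioning matters.

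\textbf{Preconditioning in SGD and ridge.} The closest work is \cite{su}, whose algorithm we keep. Preconditioners built from a subsample are well known in kernel methods \cite{ma,falkon,abed}. Wan and Fang \cite{wan} combine a low-rank preconditioner with momentum. They attain minimax rates on power-law classes up to logarithms, prove a trace bound related to our Lemma \ref{lem:sketch} for such spectra, and give a nearly matching lower bound on the rank. Momentum lets them use a smaller rank than ours on those classes. Our guarantees hold for each instance and every spectrum, and lose no logarithm.

\section{Problem Setup and Preliminaries}
Let $x$ and $w^*$ lie in a separable Hilbert space of dimension $d\le\infty$. Put $y=\la x,w^*\ra+\epsilon$ and $H=\E xx^\top$. We observe $N\ge2$ independent copies of $(x,y)$, with design $X$ and response vector $Y$. The excess risk of $w$ is $\|w-w^*\|_H^2$. We fix $\alpha\ge1$ and make three assumptions throughout.

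\begin{assumption}[Regularity]\label{a1}
$H$ is strictly positive and has finite trace.
\end{assumption}
\begin{assumption}[Fourth moment]\label{a2}
$\E\la v,x\ra^4\le\alpha\|v\|_H^4$ for every $v$.
\end{assumption}
\begin{assumption}[Noise and signal]\label{a3}
For some $\sigma>0$ and $\rho\ge1$, we have $\E[\epsilon\mid x]=0$, $\E[\epsilon^2\mid x]\ge\sigma^2$, $\E[\epsilon^2xx^\top]\preceq\alpha\sigma^2H$ and $\|w^*\|_H\le\rho\sigma$.
\end{assumption}

Writing quadratic forms as sums of squares and applying Cauchy--Schwarz gives
\begin{equation}\label{eq:four}
\E[(x^\top Ax)(x^\top A'x)]\le\alpha\tr(AH)\tr(A'H)\qquad\text{for PSD }A,A'.
\end{equation}
Thus Assumption \ref{a2} is the fourth-moment assumption of \cite{su}. The first two conditions of Assumption \ref{a3} are the usual ones for bounding a variance from below \cite{wu}.

Let $\theta\in[0,1]$ be any number such that
\begin{equation}\label{eq:theta}
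\PP\big(x^\top Ax<\theta\tr(AH)\big)\le\alpha\,\frac{\tr((AH)^2)}{(\tr(AH))^2}\qquad\text{for all PSD }A\ne0.
\end{equation}
The value $\theta=0$ is always allowed. Suppose $x$ is a linear image of a vector $z$ with independent, centered, unit-variance coordinates whose fourth moments are at most $K_4\ge2$. Then $\mathrm{Var}(z^\top Az)\le K_4\tr(A^2)$, so Assumption \ref{a2} and \eqref{eq:theta} hold with $\alpha=4K_4$ and $\theta=1/2$.

\medskip\noindent\textbf{Preconditioned SGD.} For a PSD operator $G$ and a stepsize $\eta\ge0$, let $w_0=0$ and
\[
w_t=w_{t-1}-\eta(\la w_{t-1},x_t\ra-y_t)Gx_t,\qquad
w_{\rm sgd}=\frac1{\lceil N/2\rceil}\sum_{t=\lfloor N/2\rfloor}^{N-1}w_t .
\]
We write $\SGD$ for the expected excess risk of $w_{\rm sgd}$ given $G$ and $\eta$.

\medskip\noindent\textbf{Preconditioned ridge regression.} For $\lambda>0$ and any PSD $M$ with bounded inverse, $\Ridge$ is the expected excess risk of the minimizer of $\|Xw-Y\|^2+\lambda\|w\|_M^2$.

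\medskip\noindent\textbf{Spectral filters.} A filter is a measurable $g:[0,\infty)\to[0,1]$ with $g(0)=0$. We write $\Risk(g)$ for the expected excess risk of $g(X^\top X)X^+Y$. Ridge regression with $M=I$, gradient flow and PCR correspond to $g(s)=s/(s+\lambda)$, $1-e^{-s/\lambda}$ and $\one\{s>\lambda\}$.

\medskip\noindent\textbf{General set-up.} Let $(\lambda_i,v_i)$ be the eigenpairs of $M^{-1/2}HM^{-1/2}$ in nonincreasing order, with $\lambda_i=0$ for $i>d$. Put $u_i=\sqrt{\lambda_i}\la v_i,M^{1/2}w^*\ra$ and $\tau_r=\sum_{i>r}\lambda_i$. For $\kappa>0$ define
\[
B(\kappa)=\sum_i\frac{\kappa^2u_i^2}{(\kappa+\lambda_i)^2},\qquad
B_{\exp}(\kappa)=\sum_ie^{-2\lambda_i/\kappa}u_i^2,\qquad
D(\kappa)=\sum_i\min\Big\{1,\frac{\lambda_i^2}{\kappa^2}\Big\}.
\]
For $q\ge1$ these satisfy
\begin{equation}\label{eq:scale}
B_{\exp}(q\kappa)\le B(q\kappa)\le q^2B(\kappa),\qquad D(\kappa)\le D(\kappa/q)\le q^2D(\kappa).
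\end{equation}
With the ridge parameter $\lambda$ we associate
\begin{equation}\label{eq:kstar}
k^*=\min\{k\ge0:2N\lambda_{k+1}\le\lambda+\tau_k\},\quad
\hat\lambda=\lambda+\tau_{k^*},\quad \kappa^*=\frac{\hat\lambda}N,\quad
\Lambda=\min\Big\{\frac{\hat\lambda}\lambda,\frac1\theta\Big\},
\end{equation}
and $r^*=\min\{r\ge0:\tau_r\le\hat\lambda\}$. If $k^*\ge1$, its minimality gives $\lambda_{k^*}>\kappa^*/2$. Hence
\begin{equation}\label{eq:rk}
r^*\le k^*\le4D(\kappa^*).
\end{equation}

\section{Main Results}
\textbf{Overview of the results.} We first bound the risk of ridge regression from below and that of SGD from above. We then tune the preconditioner, and compare the methods with known and with estimated covariance. All proofs are in the appendix.

\subsection{Excess Risk of Preconditioned SGD and Ridge Regression}
\begin{theorem}[Lower bound for preconditioned ridge]\label{thm:ridge}
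For all $N$, $\lambda$ and $M$,
\[
\Ridge\gtrsim\min\Big\{\sigma^2,\ B(\kappa^*/\Lambda)+\frac{\sigma^2D(\kappa^*)}N\Big\}
\qquad\text{and}\qquad
\Ridge\ge\frac{\|w^*\|_H^2}{1+N\rho^2}.
\]
\end{theorem}
The variance term has its familiar form under fourth moments alone. The bias is evaluated at $\kappa^*/\Lambda=\max\{\lambda,\theta\hat\lambda\}/N$. When $\theta=0$, some observations may have almost no component in the tail of the spectrum, and ridge regression can use them to avoid the regularization that the tail induces.

\begin{theorem}[Upper bound for preconditioned SGD]\label{thm:sgd}
Let $K=\eta H^{1/2}GH^{1/2}$ have eigenvalues $\mu_1\ge\mu_2\ge\cdots$. If $\sum_i\min\{\mu_i,N\mu_i^2\}\le1/(2\alpha)$, then
\[
\SGD\le\|e^{-NK/3}H^{1/2}w^*\|^2+\frac{16\alpha\rho^2\sigma^2}N\sum_i\min\{1,N^2\mu_i^2\}.
\]
\end{theorem}

\subsection{Design of the Preconditioning Matrix}
\textbf{Motivation of design.} The choice $\beta=1/\lambda_{k^*}$ in \cite{su} flattens the whole leading spectrum to the level of the critical eigenvalue. The bias in the strongest directions then decays essentially no faster than in the critical one, while the ridge bias in those directions can be much smaller. We flatten only as much as stability requires. This makes $\beta$ smaller by a factor of order $D/N$ or $r/N$, and the same factor damps the error of estimating $H$.

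\begin{theorem}[Exact covariance]\label{thm:exact}
For every $\kappa>0$ there are $\beta,\eta\ge0$ such that $G=(\beta H+M)^{-1}$ gives
\[
\SGD\lesssim B_{\exp}(\kappa)+\rho^2\sigma^2D(\kappa)/N .
\]
If $D(\kappa)\le N/(144\alpha)$, one can take $\beta=24\alpha D(\kappa)/(N\kappa)$ and $\eta=6/(N\kappa)$.
\end{theorem}

Next let $\Sigma=m^{-1}\sum_{i\le m}\tilde x_i\tilde x_i^\top$ be computed from $m\ge1$ independent unlabeled points, and let $G=(\beta\Sigma+M)^{-1}$. For $N\ge4$, the \emph{split version} of the method forms $\Sigma$ from the first $\lfloor N/2\rfloor$ training inputs and runs SGD on the remaining observations. It makes one pass over the same data that ridge regression sees. Let $C_1=O(\alpha)$ be the constant of Lemma \ref{lem:sketch}, and let $C_2=216\alpha^2$.

\begin{theorem}[Estimated covariance]\label{thm:est}
Let $\kappa>0$ and an integer $0\le r\le d$ satisfy $\tau_r\le N\kappa/C_2$. Put
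\[
\mathcal R=B_{\exp}(\kappa)+\rho^2\sigma^2\,\frac{r+D(\kappa)}N .
\]
\begin{enumerate}
\item[(a)] Let $m\ge C_1r$ and $\beta=48\alpha r/(N\kappa)$. Take $\eta=3/(N\kappa)$ on the event $\cG=\{\tr(GH)\le N\kappa/(6\alpha)\}$ and $\eta=0$ otherwise. Then $\PP(\cG)\ge1-e^{-m/C_1}$ and $\E[\SGD\cdot\one_\cG]\lesssim\mathcal R$. The indicator can be dropped if $r=0$ or $m\ge C_1\log N$.
\item[(b)] If moreover $x$ is centered Gaussian, then $\SGD\lesssim\mathcal R$ with probability at least $1-2e^{-m/C_1}$.
\item[(c)] The split version can be tuned so that $\E[\SGD]\lesssim\mathcal R$.
\end{enumerate}
\end{theorem}
In words, $m$ unlabeled points replace $\tr H$ in the stepsize restriction by the sum of the eigenvalues beyond index $m/C_1$.

\subsection{Effectiveness of Preconditioned SGD with Known Covariance}
\begin{theorem}[Comparison with ridge at every sample size]\label{thm:main}
For all $N$, $\lambda$ and $M$ there are $\beta,\eta\ge0$ such that $G=(\beta H+M)^{-1}$ gives
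\[
\SGD\lesssim\big(\rho^2+\rho\min\{\Lambda,N\rho\}\big)\,\Ridge .
\]
\end{theorem}
For independent coordinates $\Lambda\le2$, so the ratio is $O(\rho^2)$ even against optimally tuned ridge regression. For any fixed distribution and fixed $\lambda$, we have $\tau_{k^*}\to0$ and $\Lambda\to1$ as $N\to\infty$. This recovers the large-sample statement of \cite{su} under fourth moments, with no condition relating $M$ to $H$.

\begin{theorem}[The ratio is sharp]\label{thm:sharp}
Let $N\ge4$, $L\ge1$ and $1\le\rho^2\le2^N/N$. There are an instance with $\alpha=6$ and $M=I$, and a $\lambda>0$ with $\hat\lambda/\lambda\le4L$, such that
\[
\SGD\gtrsim\big(\rho^2+\rho\min\{L,N\rho\}\big)\,\Ridge
\]
for every $\eta\ge0$ and every PSD preconditioner of the form $G=f(H)$.
\end{theorem}
Taking $\rho=1$ and $L=N$ gives a ratio of order $N$. A constant-factor comparison that is uniform in $N$ is therefore false under fourth moments alone, and some condition such as $\theta>0$ is necessary.

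With known covariance one can also compete with methods that discard weak directions. The preconditioner below is the limit of $\beta(\beta H+I)^{-1}$ as $\beta\to\infty$, truncated to the leading eigenspace.

\begin{theorem}[Comparison with all monotone filters]\label{thm:pcr}
Let $x$ be centered Gaussian and $M=I$. For every $N$ and every nondecreasing filter $g$ there are $k\ge0$ and $\eta\ge0$ such that $G=\sum_{i\le k}\lambda_i^{-1}v_iv_i^\top$ gives $\SGD\lesssim\rho^2\Risk(g)$.
\end{theorem}

\subsection{Effectiveness of Preconditioned SGD with Estimation}
\begin{theorem}[Comparison with ridge, estimated preconditioner]\label{thm:mainest}
Let $G=(\beta\Sigma+M)^{-1}$, and let $N$, $\lambda$ and $M$ be arbitrary. If $m\ge C_1r^*$, there are $\beta$, $\eta$ and an event $\cG$, determined by $\Sigma$ and of probability at least $1-e^{-m/C_1}$, such that
\[
\E[\SGD\cdot\one_\cG]\lesssim(\rho^2+\Lambda^2)\,\Ridge .
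\]
For centered Gaussian $x$, the same bound holds for $\SGD$ itself with probability at least $1-2e^{-m/C_1}$. For every $N\ge4$, the split version can be tuned so that
\[
\E[\SGD]\lesssim(\rho^2+\Lambda^2)\,\Ridge.
\]
\end{theorem}
If $\Ridge/\sigma^2$ is below a small constant, Theorem \ref{thm:ridge} and \eqref{eq:rk} give $r^*\lesssim N\cdot\Ridge/\sigma^2$. Thus $o(N)$ unlabeled points suffice whenever ridge regression generalizes.

Call the design \emph{sign-symmetric} if, for each $j$, its law is unchanged by flipping the sign of $\la v_j,x\ra$.

\begin{theorem}[Comparison with gradient descent]\label{thm:gd}
Let $M=I$ and $\theta>0$, and let the design be sign-symmetric. Let $g$ be a filter, possibly depending on $XX^\top$, such that for a fixed $\lambda>0$,
\[
\frac s{s+\lambda}\le g(s)\le1-e^{-4s/\lambda}\qquad\text{on the spectrum of }X^\top X .
\]
Then all conclusions of Theorem \ref{thm:mainest} hold with $k^*$ in place of $r^*$ and with right-hand side $\rho^2\Risk(g)$. The hidden constants depend on $\alpha$ and $\theta$.
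\end{theorem}
This covers gradient flow at every stopping time. It also covers $t$ steps of GD on $\frac12\|Xw-Y\|^2$ with stepsize $\gamma\le1/(2\|X\|^2)$ and $1\le\lambda\gamma t\le2$, for which $g(s)=1-(1-\gamma s)^t$.

For $M=I$, the estimated preconditioner differs from the identity by an operator of rank at most $m$. The next bound applies to all such preconditioners, even those built with knowledge of $H$.

\begin{theorem}[Lower bound for low-rank preconditioners]\label{thm:rank}
Let $x$ be centered Gaussian, $d<\infty$ and $M=I$. Suppose
\[
m<j\le\frac N{10\log N},\qquad \sum_{m<i\le j}\lambda_i\ge18N\lambda_{j+1},\qquad |u_{j+1}|\ge|u_{j+2}|\ge\cdots.
\]
Fix $\eta\ge0$ and a PSD $G$ with $\mathrm{rank}(G-\gamma I)\le m$ for some $\gamma\ge0$. On average over independent uniform signs of the $u_i$,
\[
\SGD\ge\min\Big\{\sigma^2,\ \frac14\sum_{i>j+m}u_i^2\Big\}.
\]
\end{theorem}

\subsection{Concrete Examples}
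\begin{proposition}\label{prop:ex}
Consider centered Gaussian designs with $M=I$, unit noise variance and $N$ large. In (i) and (ii), risks are averaged over the signs of the $u_i$, which the tuning does not see.
\begin{enumerate}
\item[(i)] For each $1\le k\le N/(10\log N)$ there are an instance with $\rho=1$ and a $\lambda$ such that $r^*=2k$ and $\Ridge\lesssim k/N$. On this instance, every preconditioner as in Theorem \ref{thm:rank} with $m\le r^*/4$ has risk at least $1/8$.
\item[(ii)] Let $\lambda_i=i^{-a}$ and $u_i^2=i^{-b}$, with $1<b<a$ and $N\le d<\infty$. For $C_1\log N\le m\le m_0:=N^{(a-b)/(b(a-1))}$, the best expected risk with $G=(\beta\Sigma+I)^{-1}$ is of order $(Nm^{a-1})^{-(b-1)/a}$, with constants depending on $a$ and $b$.
\item[(iii)] There is an instance with $\rho=1$ on which the split version has expected risk $O(1/N)$, as does the preconditioner of Theorem \ref{thm:pcr}. On this instance, every filter has risk $\Omega(1/\log^2N)$, and plain SGD has risk at least $1/4$ for every stepsize.
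\end{enumerate}
\end{proposition}
In (ii), the minimax rate $N^{-(b-1)/b}$ (see \cite{wan}) is reached at $m\asymp m_0$. This is polynomially smaller than the number $N^{1/b}$ of directions that must be learned.

\section{Discussion}
\textbf{Conclusion.} With a smaller $\beta$, the preconditioner of \cite{su} matches ridge regression at every sample size whenever $\rho$ and $\Lambda$ are bounded, and it needs few unlabeled points. For sign-symmetric designs with $\theta>0$, it gives one single-pass method that dominates ridge regression, GD and plain SGD, the last being the case $\beta=0$.

\textbf{Limitations and future work.} As in \cite{su,wu,kim}, the comparison is between tuned methods, and our choices of $\beta$ and $\eta$ depend on the distribution. We do not know whether the factor $\Lambda^2$ in Theorem \ref{thm:mainest} is sharp when $\Lambda$ is large. The count $r^*$ is shown to be optimal in the worst case, not for every spectrum. Theorem \ref{thm:pcr} uses the exact covariance, and we have not proved a version of it with estimation.

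\appendix
\section{Excess Risk Analysis of Preconditioned SGD and Ridge}
The substitution $x\mapsto M^{-1/2}x$, $w\mapsto M^{1/2}w$, $G\mapsto M^{1/2}GM^{1/2}$ preserves the assumptions, \eqref{eq:theta}, $\tr(GH)$ and both risks. It turns $(\beta H+M)^{-1}$ and $(\beta\Sigma+M)^{-1}$ into the corresponding preconditioners with $M=I$. We therefore take $M=I$ in all proofs. We write $u=H^{1/2}w^*$, so that $\|u\|\le\rho\sigma$.

\subsection{Excess risk of SGD with preconditioning}
Put $\delta_t=H^{1/2}(w_t-w^*)$ and $R_t=\E\|\delta_t\|^2$. Then $\delta_0=-u$ and
\[
\delta_t=(I-K)\delta_{t-1}+\xi_t,\qquad
\xi_t=\eta H^{1/2}G\big[(H-x_tx_t^\top)(w_{t-1}-w^*)+\epsilon_tx_t\big].
\]
The $\xi_t$ are martingale differences. With $\mathcal T=\{\lfloor N/2\rfloor,\dots,N-1\}$, define
\[
\phi(\mu)=\frac1{|\mathcal T|}\sum_{t\in\mathcal T}(1-\mu)^t,\qquad
\psi_s(\mu)=\frac1{|\mathcal T|}\sum_{t\in\mathcal T,\ t\ge s}(1-\mu)^{t-s}.
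\]
Orthogonality of the $\xi_t$ gives, for every $G$ and $\eta$,
\begin{align}
R_t&=\|(I-K)^tu\|^2+\sum_{s=1}^t\E\|(I-K)^{t-s}\xi_s\|^2,\label{eq:Rt}\\
\SGD&=\|\phi(K)u\|^2+\sum_{s=1}^{N-1}\E\|\psi_s(K)\xi_s\|^2.\label{eq:dec}
\end{align}
We will also use $\sum_{s=1}^{N-1}\mu\psi_s(\mu)=1-\phi(\mu)$ and $\psi_{N-1}=1/|\mathcal T|\ge1/N$.

\begin{proof}[Proof of Theorem \ref{thm:sgd}]
By \eqref{eq:four} and Assumption \ref{a3}, $\E\xi_t\xi_t^\top\preceq\alpha(\sigma^2+R_{t-1})K^2$. The hypothesis forces $\mu_1\le1$. For $\mu\in[0,1]$ we have $\sum_{l<N}\mu^2(1-\mu)^{2l}\le\min\{\mu,N\mu^2\}$. So \eqref{eq:Rt} gives
\[
R_t\le\|u\|^2+\tfrac12\max_{s<t}(\sigma^2+R_s)\qquad(1\le t\le N).
\]
By induction, $\sigma^2+R_t\le2(\sigma^2+\|u\|^2)\le4\rho^2\sigma^2$. On $[0,1]$ we have $0\le\phi(\mu)\le e^{-N\mu/3}$ and $0\le\mu\psi_s(\mu)\le\min\{\mu,2/N\}$. Substituting these bounds in \eqref{eq:dec} proves the theorem.
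\end{proof}

\subsection{Excess risk of ridge regression with preconditioning}
We use the following theorem of Oliveira \cite[Theorem 1.1]{oliveira}. Let $z\in\mathbb R^r$ satisfy $\E\la e,z\ra^4\le h^2(\E\la e,z\ra^2)^2$ for all $e$, where $h>1$, and let $z_1,\dots,z_m$ be independent copies of $z$. There is an absolute constant $c$ such that, with probability at least $1-\delta$,
\[
\frac1m\sum_iz_iz_i^\top\succeq\Big(1-ch\sqrt{\frac{r+2\log(2/\delta)}m}\Big)\E zz^\top .
\]
The next lemma combines it with a truncation and the range-finder argument of \cite{hmt}.

\begin{lemma}\label{lem:sketch}
There is $C_1\ge2$, of order $\alpha$, with the following property. Let $\nu>0$, $0\le r\le d$, $m\ge\max\{1,C_1r\}$ and $P=\nu(\sum_{i\le m}x_ix_i^\top+\nu I)^{-1}$. Then
\[
\tr(PH)\le9\alpha\tau_r+4\nu r/m
\]
holds surely if $r=0$, and with probability at least $1-e^{-m/C_1}\ge1/2$ if $r\ge1$.
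\end{lemma}
\begin{proof}
The case $r=0$ follows from $P\preceq I$. Otherwise let $z=(\la v_j,x\ra/\sqrt{\lambda_j})_{j\le r}$, let $x^\perp$ be the component of $x$ orthogonal to $v_1,\dots,v_r$, and let $\chi=\one\{\|x^\perp\|^2\le2\alpha\tau_r\}$. If $\tau_r=0$ then $\chi=1$ almost surely. If $\tau_r>0$, then \eqref{eq:four} gives, for unit $e$,
\[
\E[(1-\chi)\la e,z\ra^2]\le\frac{\E[\|x^\perp\|^2\la e,z\ra^2]}{2\alpha\tau_r}\le\frac12 .
\]
Thus $\E\chi zz^\top\succeq I/2$, and Oliveira's theorem applies to $\chi z$ with $h^2=4\alpha$. If $C_1$ is a large multiple of $\alpha$, it gives $W:=\sum_i\chi_iz_iz_i^\top\succeq(m/4)I$ with the stated probability.

On this event let $L$ be the $r\times m$ matrix with columns $\chi_iW^{-1}z_i$. Then $LL^\top=W^{-1}\preceq(4/m)I$, and for $j\le r$,
\[
\sum_iL_{ji}x_i=\sqrt{\lambda_j}\,v_j+\sum_iL_{ji}\chi_ix_i^\perp .
\]
Apply the identity $\la w,Pw\ra=\min_{c\in\mathbb R^m}\{\|w-\sum_ic_ix_i\|^2+\nu\|c\|^2\}$ to $w=\sqrt{\lambda_j}v_j$, with the $j$th row of $L$ as a candidate for $c$. Summing over $j\le r$,
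\[
\sum_{j\le r}\lambda_j\la v_j,Pv_j\ra\le\|L\|^2\sum_i\chi_i\|x_i^\perp\|^2+\nu\tr(LL^\top)\le8\alpha\tau_r+4\nu r/m .
\]
The indices $j>r$ contribute at most $\tau_r$.
\end{proof}

Let $g$ be a filter, possibly depending on $XX^\top$. Put $S=X^\top X$, let $a_1,\dots,a_N$ be the columns of $g(S)X^+$, and define
\begin{gather*}
\Bias=\E\|(I-g(S))w^*\|_H^2,\qquad T_j=\E\la v_j,g(S)v_j\ra,\\
V=\E\sum_i\|a_i\|_H^2=\E\tr\big(Hg(S)^2S^+\big).
\end{gather*}

\begin{lemma}\label{lem:filter}
We have $\Risk(g)\ge\Bias+\sigma^2V$, $V\ge\sum_jT_j^2/N$ and $\Risk(g)\ge\|u\|^2/(1+N\rho^2)$. For a sign-symmetric design, $\Bias\ge\sum_j(1-T_j)^2u_j^2$.
\end{lemma}
\begin{proof}
The first inequality follows by conditioning on $X$. Since $g(S)=\sum_ia_ix_i^\top$, Cauchy--Schwarz gives the Cram\'er--Rao type bound
\[
\big(\E\la v,g(S)v\ra_H\big)^2\le N\,\E\sum_i\la v,a_i\ra_H^2\qquad\text{whenever }\|v\|_H=1 .
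\]
Summing over $v=v_j/\sqrt{\lambda_j}$ gives the second inequality. For the third, assume $u\ne0$, take $v=w^*/\|u\|$ and put $p=\E\la v,g(S)v\ra_H$. Then $\Bias\ge(1-p)^2\|u\|^2$ and $\sigma^2V\ge p^2\|u\|^2/(N\rho^2)$, and we minimize the sum over $p$.

Flipping the $j$th coordinate of all inputs fixes $XX^\top$ and conjugates $S$ by a reflection. Under sign symmetry, $\E g(S)$ therefore commutes with all these reflections, so it is diagonal in the basis $(v_j)$. Jensen's inequality gives the last claim.
\end{proof}

In the rest of this subsection $g(s)=s/(s+\lambda)$. Write $P_n=\lambda(\sum_{i\le n}x_ix_i^\top+\lambda I)^{-1}$, so that $I-g(S)=P_N$. The proof of the next lemma tracks a one-step decrease, in the manner of \cite{rpc}.

\begin{lemma}[Variance]\label{lem:var}
For ridge regression, $V\gtrsim\min\{1,D(\kappa^*)/N\}$.
\end{lemma}
\begin{proof}
Let $n_0=\lfloor N/2\rfloor$, $k=\min\{k^*,\lfloor n_0/C_1\rfloor\}$ and $\bar s_n=\lambda+\tr(P_nH)$. By Lemma \ref{lem:sketch}, the event $E=\{\bar s_{n_0}\le9\alpha(\lambda+\tau_k)\}$ has probability at least $1/2$. The sequence $\bar s_n$ is nonincreasing.

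Fix $j$ and put $p_n=\la v_j,P_nv_j\ra\in(0,1]$. By the Sherman--Morrison formula, $p_n-p_{n+1}=Q/s$, where $Q=\la P_nv_j,x_{n+1}\ra^2$ and $s=\lambda+x_{n+1}^\top P_nx_{n+1}$. Let $\E'$ average over $x_{n+1}$ only. Cauchy--Schwarz and \eqref{eq:four} give
\[
\E'[Q/s]\ge\frac{(\E'Q)^2}{\E'[Qs]}\ge\frac{\|P_nv_j\|_H^2}{\alpha\bar s_n}\ge\frac{\lambda_jp_n^2}{\alpha\bar s_n}.
\]
Put $\gamma=\lambda_j/(9\alpha^2(\lambda+\tau_k))$ and $q_n=\E[p_n\mid E]$. For $n\ge n_0$, Jensen's inequality gives $q_{n+1}\le q_n-\gamma q_n^2$, and hence $1/q_{n+1}\ge1/q_n+\gamma$. Therefore
\[
T_j\ge\frac{1-q_N}2\ge\frac12\cdot\frac{N\gamma/2}{1+N\gamma/2}\gtrsim\min\Big\{1,\frac{N\lambda_j}{\lambda+\tau_k}\Big\}.
\]
If $k=k^*$, Lemma \ref{lem:filter} gives $V\gtrsim D(\kappa^*)/N$. If $k<k^*$, then $2N\lambda_{k+1}>\lambda+\tau_k$, so $T_j\gtrsim1$ for all $j\le k+1$. In that case $k+1>n_0/C_1\gtrsim N$, and so $V\gtrsim1$.
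\end{proof}

\begin{lemma}[Bias]\label{lem:bias}
For ridge regression, if $V\le1/(16\alpha^3)$ then $B(\kappa^*/\Lambda)\le324\,\Bias$.
\end{lemma}
\begin{proof}
Let $P=P_N$, let $P_{-i}$ be the same operator with $x_i$ omitted, and let $\E_i$ and $\PP_i$ act on $x_i$ only. Put $s_i=\lambda+x_i^\top P_{-i}x_i$ and $e_i=\la x_i,P_{-i}w^*\ra$. The Sherman--Morrison formula gives
\begin{equation}\label{eq:loo}
a_i=P_{-i}x_i/s_i,\qquad P_{-i}w^*=Pw^*+e_ia_i,\qquad w^*-Pw^*=\sum_ie_ix_i/s_i .
\end{equation}
Let $\nu_i=\E_i\|a_i\|_H^2$, so that $\sum_i\E\nu_i=V$.

\emph{Step 1: the denominators $s_i$ are large.} Put $\bar s=\E_is_i=\lambda+\tr(P_{-i}H)$. The operator $I-P_{-i}$ is a PSD contraction of rank at most $N$. Hence
\[
\bar s\ge\lambda+\tau_N\ge\lambda+\tau_{k^*+N}\ge\hat\lambda-N\lambda_{k^*+1}\ge\hat\lambda/2 .
\]
With $Q=\|P_{-i}x_i\|_H^2$, H\"older's inequality and \eqref{eq:four} give
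\[
\nu_i=\E_i[Q/s_i^2]\ge\frac{(\E_iQ)^3}{(\E_i[Qs_i])^2}\ge\frac{\tr((P_{-i}H)^2)}{\alpha^2\bar s^2}.
\]
Let $s_*=\hat\lambda/(4\Lambda)=\max\{\lambda,\theta\hat\lambda\}/4$. We claim that $\PP_i(s_i<s_*)\le4\alpha^3\nu_i$. This is trivial if $s_*\le\lambda$. Otherwise $\lambda<s_*=\theta\hat\lambda/4\le\bar s/2$, so $\tr(P_{-i}H)\ge\bar s/2\ge\hat\lambda/4$. Then $s_i<s_*$ implies $x_i^\top P_{-i}x_i<\theta\tr(P_{-i}H)$, and the claim follows from \eqref{eq:theta}.

By the claim, Markov's inequality and a union bound, the event
\[
E=\bigcap_i\{s_i\ge s_*,\ \nu_i\le1/4\}
\]
has probability at least $1-(4\alpha^3+4)V\ge1/2$.

\emph{Step 2: omitting a point changes the bias little.} By \eqref{eq:loo} and Cauchy--Schwarz,
\[
\|P_{-i}w^*\|_H\le\E_i\|Pw^*\|_H+\sqrt{\nu_i}\,\|P_{-i}w^*\|_H.
\]
So $\|P_{-i}w^*\|_H\le2\E_i\|Pw^*\|_H$ on the event $\{\nu_i\le1/4\}$, which does not depend on $x_i$. For any fixed vector $f$ it follows that
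\begin{equation}\label{eq:step2}
\E\big[\one_E|\la f,x_i\ra e_i|\big]\le\|f\|_H\,\E\big[\one\{\nu_i\le\tfrac14\}\|P_{-i}w^*\|_H\big]\le2\|f\|_H\sqrt{\Bias}.
\end{equation}

\emph{Step 3: test against the population bias.} Let $\kappa=\kappa^*/\Lambda=4s_*/N$, $J=\kappa(H+\kappa I)^{-1}$, $b=Jw^*$ and $f=(I-J)b$. Then $\|b\|_H^2=B(\kappa)$, $\|f\|_H\le\|b\|_H$ and $HJ=\kappa(I-J)$. By \eqref{eq:loo},
\[
\|b\|_H^2=\la Jb,w^*\ra_H=\la Jb,Pw^*\ra_H+\kappa\sum_i\la f,x_i\ra e_i/s_i .
\]
On $E$ we have $\kappa/s_i\le4/N$. Multiply by $\one_E$, take expectations and use \eqref{eq:step2}. This gives $\frac12\|b\|_H^2\le(1+8)\|b\|_H\sqrt{\Bias}$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ridge}]
If $V>1/(16\alpha^3)$, then $\Ridge\gtrsim\sigma^2$. Otherwise add the bounds of Lemmas \ref{lem:var} and \ref{lem:bias}. The second inequality is part of Lemma \ref{lem:filter}.
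\end{proof}

\section{Analysis of Preconditioned SGD with Known Covariance}
We repeatedly use the fact that $\eta=0$ gives risk $\|u\|^2\le\rho^2\sigma^2$.

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Write $D=D(\kappa)$. If $D>N/(144\alpha)$, take $\eta=0$. Otherwise use the stated parameters and put $\omega=12\alpha D/N$. Then
\[
\frac{N\mu_i}3=\frac{\lambda_i}{\omega\lambda_i+\kappa/2},\qquad\text{so}\qquad
\min\Big\{\frac1{2\omega},\frac{\lambda_i}\kappa\Big\}\le\frac{N\mu_i}3\le\min\Big\{\frac1\omega,\frac{2\lambda_i}\kappa\Big\}.
\]
At most $D$ eigenvalues $\lambda_i$ exceed $\kappa$. Splitting the sum at $\kappa$,
\[
\sum_i\min\{\mu_i,N\mu_i^2\}\le\frac{3D}{\omega N}+\frac{36D}N\le\frac1{2\alpha}.
\]
Theorem \ref{thm:sgd} therefore applies. Its first term is at most $B_{\exp}(\kappa)+e^{-1/\omega}\|u\|^2\le B_{\exp}(\kappa)+\omega\rho^2\sigma^2$. The sum in its second term is at most $36D$.
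\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Theorem \ref{thm:ridge}, the choice $\eta=0$ always gives ratio at most $1+N\rho^2$. It gives ratio $O(\rho^2)$ if the minimum in that theorem equals $\sigma^2$. In the remaining case, apply Theorem \ref{thm:exact} with $\kappa=\kappa^*/q$, where $q^2=\max\{1,\Lambda/\rho\}$. Since $1\le q\le\Lambda$, \eqref{eq:scale} gives
\[
\SGD\lesssim\frac{\Lambda^2}{q^2}B(\kappa^*/\Lambda)+\rho^2q^2\,\frac{\sigma^2D(\kappa^*)}N\lesssim(\rho\Lambda+\rho^2)\,\Ridge .
\]
Take the better of this tuning and $\eta=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
In both constructions the noise is standard Gaussian and independent of $x$, and $w^*$ is $\rho$ times the first coordinate vector.

\emph{Case I: $L\le\rho$.} Let $x\sim\mathcal N(0,I_d)$ with $d=\lfloor N/2\rfloor$. For small $\lambda$ we have $k^*=d$ and $\hat\lambda=\lambda$. The ridge variance is at most the least squares variance $d/(N-d-1)\le2$. The bias tends to $0$ with $\lambda$, by bounded convergence. So $\Ridge\le3$ for small $\lambda$.

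\emph{Case II: $L>\rho$.} We may replace $L$ by $\min\{L,N\rho\}$. Put $\tau=N\sqrt{L/\rho}\ge N$ and $\lambda=N/\sqrt{L\rho}\le N$. Let
\[
x=\big(\zeta,\ \sqrt2\,\chi z,\ \sqrt{2\tau/n}\,\chi z'\big),
\]
where $\zeta$ is a uniform sign, $\chi$ is Bernoulli$(1/2)$, $z\sim\mathcal N(0,I_N)$ and $z'\sim\mathcal N(0,I_n)$, all independent. The dimension $n$ will be taken large. Then $H=\mathrm{diag}(I_{N+1},(\tau/n)I_n)$. Every linear form in $x$ has fourth moment $p^2+6pq+6q^2\le6(p+q)^2$, where $p$ and $q$ are the variances contributed by the first coordinate and by the rest. So $\alpha=6$ is valid. Also $\hat\lambda\le\lambda+\tr H\le4\tau=4L\lambda$.

Write $X=[h,X']$ and $X'=[X_2,X_3]$ according to the three blocks. Put $\Gamma=\lambda I+X'X'^\top$ and $Q=h^\top\Gamma^{-1}h$. The ridge solution is
\[
\hat w_1=\frac{h^\top\Gamma^{-1}Y}{1+Q},\qquad \hat w'=X'^\top\Gamma^{-1}(Y-h\hat w_1).
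\]
Let $n_0$ count the observations with $\chi=0$. They form a diagonal block $\lambda I_{n_0}$ of $\Gamma$, so $Q\ge n_0/\lambda$. Since $\|\Gamma^{-1}h\|^2\le Q/\lambda$,
\[
\E[(\hat w_1-\rho)^2\mid X]=\frac{\rho^2+\|\Gamma^{-1}h\|^2}{(1+Q)^2}\le\Delta:=\frac{\rho^2\lambda^2}{(\lambda+n_0)^2}+\frac1{\lambda+n_0}.
\]
Consequently $\E[\|Y-h\hat w_1\|^2\mid X]\le2N(1+\Delta)$.

If $n_0=N$ then $\hat w'=0$. Otherwise let $\gamma$ be $\lambda$ plus the least eigenvalue of the Gram matrix of the nonzero rows of $X_3$. Then
\[
\|\hat w'\|_H^2\le\Big(\frac{\|X_2\|^2}{\gamma^2}+\frac\tau{n\lambda}\Big)\|Y-h\hat w_1\|^2 .
\]
Given the $\chi_i$, the matrix $X_2$ is independent of $\gamma$ and $\E\|X_2\|^2\lesssim N$. Moreover $\gamma\ge\lambda$, and $\gamma\to\lambda+2\tau$ in probability as $n\to\infty$. So for large $n$,
\[
\Ridge\lesssim\E\Delta+(N/\tau)^2(1+\E\Delta).
\]
As $n_0$ is binomial with parameters $N$ and $1/2$,
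\[
\E\Delta\lesssim\rho^2\lambda^2/N^2+1/N+2^{-N}(\rho^2+1/\lambda)\lesssim\rho/L .
\]
Here we used $L\le N\rho$, $1/\lambda\le\rho$ and $\rho^2\le2^N/N$. Since $(N/\tau)^2=\rho/L\le1$, we obtain $\Ridge\lesssim\rho/L$.

\emph{The risk of SGD.} It remains to show that $\SGD\gtrsim\rho^2$ in both cases. In Case I let $U=U'=\mathbb R^d$. In Case II let $U$ consist of the first two blocks and $U'$ of the second. Then $p:=\dim U'\ge N/3$, and $K$ acts on $U$ as a scalar $\mu\ge0$.

For a coordinate $l$ of $U'$ and a fixed $\delta$, the variance of $x[l]\la H^{-1/2}x,\delta\ra$ equals $\|\delta\|^2+\delta[l]^2$ in Case I and $2\|\delta\|^2-\delta[1]^2+3\delta[l]^2$ in Case II. Both are at least $\|\delta\|^2$, so $\E\,\xi_t[l]^2\ge\mu^2R_{t-1}$. Let $R_t'\le R_t$ be the expected squared norm of the projection of $\delta_t$ on $U$. Then
\[
R_t'\ge\big((1-\mu)^2+p\mu^2\big)R_{t-1}'\ge\frac p{p+1}R_{t-1}'.
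\]
Hence $R_t\ge e^{-3}\rho^2$ for $t\le N$. By \eqref{eq:dec} and Cauchy--Schwarz,
\[
\SGD\ge\rho^2\phi(\mu)^2+e^{-3}\rho^2p\sum_s\mu^2\psi_s(\mu)^2\ge\rho^2\Big(\phi(\mu)^2+\frac{(1-\phi(\mu))^2}{3e^3}\Big)\gtrsim\rho^2 .\qedhere
\]
\end{proof}

The next lemma shows that a monotone filter learns the population eigenvectors in order, however small the gaps between their eigenvalues. Matrix divided differences are also used in the analysis of filters in \cite{kim}.

\begin{lemma}\label{lem:mono}
If $x$ is centered Gaussian and $g$ is a nondecreasing filter, then $T_1\ge T_2\ge\cdots$.
\end{lemma}
\begin{proof}
Fix $i<j$. Put $A=v_iv_i^\top-v_jv_j^\top$ and $S_t=e^{tA}Se^{tA}$. All these operators are supported on the finite-dimensional span of $v_i$, $v_j$ and the inputs, and $\frac d{dt}S_t=AS_t+S_tA$.

First let $g$ be continuously differentiable and nondecreasing on $\mathbb R$. Work in an eigenbasis of $S_t$, with eigenvalues $s_p\ge0$. The Daleckii--Krein formula \cite[Section V.3]{bhatia} says that the derivative of $g(S_t)$ is the entrywise product of $\frac d{dt}S_t$ with the matrix of divided differences of $g$. Hence
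\[
\frac d{dt}\tr(Ag(S_t))=\sum_{p,q}\frac{g(s_p)-g(s_q)}{s_p-s_q}\,(s_p+s_q)\,A_{pq}^2\ge0,
\]
where the quotient is read as $g'(s_p)$ when $s_p=s_q$. Choose $t_0\le0$ with $e^{2t_0}\lambda_i=e^{-2t_0}\lambda_j$. Then
\[
\tr(Ag(S))\ge\tr(Ag(S_{t_0})).
\]
For a given $X$ this inequality involves finitely many values of $g$. By monotone interpolation it therefore holds for every nondecreasing $g$.

The law of $e^{t_0A}x$ is invariant under exchanging coordinates $i$ and $j$, so the right side has mean zero. The left side has mean $T_i-T_j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pcr}]
Let $k=\#\{j:T_j\ge1/2\}$, which is finite because $\sum_jT_j\le N$. Lemmas \ref{lem:filter} and \ref{lem:mono} give
\[
\Risk(g)\ge\frac14\Big(\sum_{j>k}u_j^2+\frac{\sigma^2k}N\Big).
\]
If $k=0$, take $\eta=0$. Otherwise take $\eta=1/(2\alpha k)$. Then $K$ is $\eta$ times the projection on $v_1,\dots,v_k$, and Theorem \ref{thm:sgd} gives
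\begin{equation}\label{eq:trunc}
\SGD\le\sum_{j>k}u_j^2+e^{-N/(3\alpha k)}\|u\|^2+\frac{16\alpha\rho^2\sigma^2k}N\le\sum_{j>k}u_j^2+\frac{19\alpha\rho^2\sigma^2k}N .
\end{equation}
Comparing the two bounds proves the theorem.
\end{proof}

\section{Analysis of Preconditioned SGD with Empirical Estimation}
\begin{proof}[Proof of Theorem \ref{thm:est}]
For (a) and (b) we only use the weaker hypothesis $\tau_r\le N\kappa/(108\alpha^2)$.

\emph{Stability and variance.} Apply Lemma \ref{lem:sketch} with $\nu=m/\beta$. With probability at least $1-e^{-m/C_1}$,
\[
\tr(GH)\le9\alpha\tau_r+4r/\beta\le N\kappa/(6\alpha).
\]
If $r=0$, then $G=I$ and $\cG$ holds surely. On $\cG$ we have $\tr K\le1/(2\alpha)$, and $G\preceq I$ gives $N\mu_i\le3\lambda_i/\kappa$. Put $\omega=\beta\kappa=48\alpha r/N$ and $F=H^{1/2}(\omega\Sigma+\kappa I)^{-1}H^{1/2}$. Theorem \ref{thm:sgd} yields
\begin{equation}\label{eq:onG}
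\SGD\le\|e^{-F}u\|^2+144\alpha\rho^2\sigma^2D(\kappa)/N\qquad\text{on }\cG.
\end{equation}
The first term equals $B_{\exp}(\kappa)$ if $r=0$, and it is at most $\|u\|^2r/N$ if $r>N$. So assume $1\le r\le N$.

\emph{Bias.} We compare $F$ with $H/\kappa$ through resolvents. Put $A_0=H+\kappa I$, $A=A_0+\omega\Sigma$, and
\[
Q_0=H^{1/2}A_0^{-1}H^{1/2},\qquad Q=H^{1/2}A^{-1}H^{1/2}=F(I+F)^{-1}.
\]
The last equality is the Woodbury identity. For a fixed unit vector $v$ let $v'=A_0^{-1}H^{1/2}v$, so that $\|v'\|_H\le1$. We have
\[
(Q_0-Q)v=\omega H^{1/2}A^{-1}\Sigma v'\qquad\text{and}\qquad A^{-1}HA^{-1}\preceq A^{-1}\preceq A_0^{-1}.
\]
By \eqref{eq:four},
\begin{equation}\label{eq:res}
\begin{aligned}
\E\|(Q_0-Q)v\|^2&\le\omega^2\,\E\|\Sigma v'\|_{A_0^{-1}}^2
\le\omega^2\Big(\|Hv'\|^2_{A_0^{-1}}+\frac1m\E\big[\la x,v'\ra^2x^\top A_0^{-1}x\big]\Big)\\
&\le\omega^2\Big(1+\frac\alpha m\tr(HA_0^{-1})\Big)\lesssim\frac rN .
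\end{aligned}
\end{equation}
The last step uses $\tr(HA_0^{-1})\le r+\tau_r/\kappa\le2N$ and $m\ge r$. The bound extends to complex $v$ by taking real and imaginary parts.

We pass to exponentials by the standard Fourier argument for operator Lipschitz functions \cite{ap}. The function $\exp(-s/(1-s))$ on $[0,1)$ extends to a smooth, compactly supported $f$ on $\mathbb R$. Write $f(s)=\int\hat f(\zeta)e^{\mathrm i\zeta s}d\zeta$, so that $c_f=\int|\zeta\hat f(\zeta)|\,d\zeta$ is a finite absolute constant. Since $e^{-F}=f(Q)$ and $e^{-H/\kappa}=f(Q_0)$, Duhamel's formula gives
\begin{equation}\label{eq:duh}
e^{-F}-e^{-H/\kappa}=\int\mathrm i\zeta\hat f(\zeta)\int_0^1e^{\mathrm i\zeta tQ}(Q-Q_0)e^{\mathrm i\zeta(1-t)Q_0}\,dt\,d\zeta .
\end{equation}
The left exponential is unitary. The right one is unitary and deterministic, so \eqref{eq:res} applies to the vector $e^{\mathrm i\zeta(1-t)Q_0}u$. Minkowski's inequality gives $\E\|(e^{-F}-e^{-H/\kappa})u\|^2\lesssim\|u\|^2r/N$. Together with \eqref{eq:onG}, this proves the bound in (a). The complement of $\cG$ is empty if $r=0$. If $r\ge1$ and $m\ge C_1\log N$, it contributes at most $\|u\|^2/N\le\mathcal R$.

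\emph{Part (b).} Two applications of the resolvent identity give
\[
0\preceq Q_0-Q\preceq\omega\,H^{1/2}A_0^{-1}\Sigma A_0^{-1}H^{1/2}.
\]
The operator multiplying $\omega$ is the sample covariance of $m$ Gaussian vectors with covariance $Q_0^2$, where $\|Q_0^2\|\le1$ and $\tr Q_0^2\le D(\kappa)$. By the Chevet--Gordon inequality \cite{gordon} and Gaussian concentration, its norm is at most $(2+\sqrt{D(\kappa)/m})^2$ with probability at least $1-e^{-m/2}$. On that event, $m\ge r$ and $\|Q_0-Q\|\le1$ give
\[
\|Q_0-Q\|^2\le\|Q_0-Q\|\lesssim(r+D(\kappa))/N .
\]
By \eqref{eq:duh}, $\|e^{-F}-e^{-H/\kappa}\|\le c_f\|Q_0-Q\|$. Now use \eqref{eq:onG}.

\emph{Part (c).} If $C_1r>\lfloor N/2\rfloor$, then $r/N\gtrsim1$ and $\eta=0$ suffices. Otherwise apply (a) with $m=\lfloor N/2\rfloor$ and with $N'=\lceil N/2\rceil$ in place of $N$. This is allowed because $\tau_r\le N'\kappa/(108\alpha^2)$. If $r\ge1$, the complement of $\cG$ contributes at most $\|u\|^2e^{-m/C_1}\lesssim\rho^2\sigma^2r/N$.
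\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mainest}]
If the minimum in Theorem \ref{thm:ridge} equals $\sigma^2$, take $\eta=0$. Otherwise apply Theorem \ref{thm:est} with $r=r^*$ and $\kappa=C_2\kappa^*$, which satisfy $\tau_r\le\hat\lambda=N\kappa/C_2$. By \eqref{eq:scale} and \eqref{eq:rk},
\[
\mathcal R\le C_2^2\Lambda^2B(\kappa^*/\Lambda)+5\rho^2\sigma^2D(\kappa^*)/N\lesssim(\Lambda^2+\rho^2)\,\Ridge .\qedhere
\]
\end{proof}

\subsection{Preconditioned SGD versus gradient descent}
\begin{lemma}\label{lem:null}
Let the design be sign-symmetric with $\theta>0$. Suppose that $\tau_k>0$ and $q:=\sum_{l>k}\lambda_l^2\le\tau_k^2/(8\alpha N)$. Then every filter satisfies, for all $j$,
\[
1-T_j\ge\frac12\Big(1+\frac{4N\lambda_j}{\theta\tau_k}\Big)^{-1}.
\]
\end{lemma}
\begin{proof}
Let $x_i'$ be the projection of $x_i$ on the closed span $U$ of $\{v_l:l>k,\ l\ne j\}$, and let $\Gamma$ be the Gram matrix of $x_1',\dots,x_N'$. Let $\Pi_i$ project on the orthogonal complement in $U$ of $\{x_l':l\ne i\}$. Its range has codimension at most $N$ in the closed span of $\{v_l:l>k\}$. Hence
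\[
\tr(\Pi_iH)\ge\tau_k-\sqrt{Nq}\ge\tau_k/2\qquad\text{and}\qquad\tr((\Pi_iH)^2)\le q .
\]
By \eqref{eq:theta} and a union bound, the event $E=\bigcap_i\{x_i^\top\Pi_ix_i\ge\theta\tau_k/2\}$ has probability at least $1/2$. On $E$ the matrix $\Gamma$ is invertible, and $(\Gamma^{-1})_{ii}=1/(x_i^\top\Pi_ix_i)\le2/(\theta\tau_k)$.

Let $h=Xv_j$. Flipping the sign of one entry of $h$ preserves the law of the data and changes neither $\Gamma$ nor $E$. The off-diagonal terms of $\E[\one_Eh^\top\Gamma^{-1}h]$ therefore vanish, and this expectation is at most $2N\lambda_j/(\theta\tau_k)$. Since $I-g(S)$ dominates the projection on $\ker X$, on $E$ we have
\[
\la v_j,(I-g(S))v_j\ra\ge\min_c\|v_j-X^\top c\|^2\ge\min_c\big\{(1-c^\top h)^2+c^\top\Gamma c\big\}=\frac1{1+h^\top\Gamma^{-1}h}.
\]
Jensen's inequality, conditionally on $E$, finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gd}]
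Since $g(s)\ge s/(s+\lambda)$, the quantity $V$ for $g$ is at least that for ridge regression. Lemmas \ref{lem:filter} and \ref{lem:var} give
\[
\Risk(g)\gtrsim\sum_j(1-T_j)^2u_j^2+\sigma^2\min\{1,D(\kappa^*)/N\}.
\]
Let $c=1/(200\alpha C_2^2)$. If $D(\kappa^*)>cN$, take $\eta=0$. Otherwise we apply Theorem \ref{thm:est} with $r=k^*$, and it suffices to find an admissible $\kappa$ with $\mathcal R\lesssim\rho^2\Risk(g)$.

\emph{Case I: $\tau_{k^*}\le\lambda/(4C_2)$.} Take $\kappa=\lambda/(4N)$, so that $\tau_{k^*}\le N\kappa/C_2$ and $\kappa\le\kappa^*\le8\kappa$. By Jensen's inequality,
\[
1-T_j\ge\E\la v_j,e^{-4S/\lambda}v_j\ra\ge e^{-4N\lambda_j/\lambda}=e^{-\lambda_j/\kappa}.
\]
Thus $B_{\exp}(\kappa)\lesssim\Risk(g)$. Also $r+D(\kappa)\le68D(\kappa^*)$ by \eqref{eq:scale} and \eqref{eq:rk}.

\emph{Case II: $\tau_{k^*}>\lambda/(4C_2)$.} Then $\tau_{k^*}\ge\hat\lambda/(5C_2)$. Since $\lambda_{k^*+1}\le\kappa^*$,
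\[
\sum_{l>k^*}\lambda_l^2\le(\kappa^*)^2D(\kappa^*)\le\frac{c\hat\lambda^2}N\le\frac{\tau_{k^*}^2}{8\alpha N}.
\]
Lemma \ref{lem:null} gives $1-T_j\gtrsim\theta\kappa^*/(\kappa^*+\lambda_j)$, so $\theta^2B(\kappa^*)\lesssim\Risk(g)$. Take $\kappa=C_2\kappa^*$. Then $\tau_{k^*}\le N\kappa/C_2$, $B_{\exp}(\kappa)\le C_2^2B(\kappa^*)$ and $r+D(\kappa)\le5D(\kappa^*)$.
\end{proof}

\subsection{Lower bound for low-rank preconditioners}
\begin{proof}[Proof of Theorem \ref{thm:rank}]
For a standard Gaussian $z$, the vector $(I-zz^\top)\delta$ has covariance $\|\delta\|^2I+\delta\delta^\top$. Hence
\begin{equation}\label{eq:noiselb}
\E\xi_t\xi_t^\top\succeq Z_{t-1}K^2,\qquad\text{where } Z_t=\sigma^2+R_t .
\end{equation}
With $h_l=\sum_i\mu_i^2(1-\mu_i)^{2l}$, equation \eqref{eq:Rt} gives $Z_t\ge\sigma^2+\sum_{l=0}^{t-1}h_lZ_{t-1-l}$.

\emph{Case I: $\mu_1>2$ or $\sum_{i\le j}\mu_i\ge9$.} We claim that $h_0\ge4/j$ and $\sum_{l<j}h_l\ge2$. Both are clear if $\mu_1>2$. Otherwise the first follows from Cauchy--Schwarz. For the second, every $\mu\ge1/j$ satisfies $\sum_{l<j}\mu^2(1-\mu)^{2l}\ge\mu/4$. For $\mu\ge1$ this follows from the term $l=0$, and for $\mu<1$ the sum equals $\mu(1-(1-\mu)^{2j})/(2-\mu)$. The eigenvalues $\mu_i<1/j$ with $i\le j$ sum to at most $1$, so the claim follows.

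By induction, $Z_t\ge\sigma^22^{\lfloor t/j\rfloor}$. Since $(N-2)/j\ge5\log N$, the term $s=N-1$ in \eqref{eq:dec} gives
\[
\SGD\ge\frac{h_0Z_{N-2}}{N^2}\ge\frac{2\sigma^2N^{5\log2}}{jN^2}\ge\sigma^2 .
\]

\emph{Case II: $\mu_1\le2$ and $\sum_{i\le j}\mu_i<9$.} The operator $K-\eta\gamma H$ has rank at most $m$, so $\mu_i\ge\eta\gamma\lambda_{i+m}$ by interlacing. Hence $\eta\gamma\sum_{m<i\le j}\lambda_i<9$, and therefore $N\eta\gamma\lambda_{j+1}\le1/2$.

Let $U=\mathrm{span}\{v_i:i>j\}$. On $[0,2]$ we have $\phi(\mu)\ge1-N\mu$. So every unit vector $v\in U\cap\ker(K-\eta\gamma H)$ satisfies
\[
\|\phi(K)v\|\ge\la v,\phi(K)v\ra\ge1-N\eta\gamma\|v\|_H^2\ge1/2 .
\]
This subspace has codimension at most $m$ in $U$. The compression of $\phi(K)^2$ to $U$ thus has at most $m$ eigenvalues below $1/4$, so it dominates $(I-\Pi)/4$ for a projection $\Pi$ of rank at most $m$. Averaging \eqref{eq:dec} over the signs gives at least
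\[
\sum_iu_i^2\|\phi(K)v_i\|^2\ge\frac14\sum_{i>j}u_i^2\big(1-\la v_i,\Pi v_i\ra\big)\ge\frac14\sum_{i>j+m}u_i^2 .\qedhere
\]
\end{proof}

\section{Concrete Examples}
\begin{proof}[Proof of Proposition \ref{prop:ex}]
For Gaussian designs we take $\alpha=12$ and $\theta=1/2$.

(i) Let $d=2k$. For $i\le k$ put $\lambda_i=1$ and $u_i=0$. For $k<i\le2k$ put $\lambda_i=1/(36N)$ and $u_i^2=1/k$. For small $\lambda$ we have $k^*=r^*=2k$. The ridge variance is at most $2k/(N-2k-1)$ and the bias tends to $0$ with $\lambda$. For $m\le k/2$, Theorem \ref{thm:rank} applies with $j=k$ and gives risk at least $1/8$.

(ii) Put $k=(Nm^{a-1})^{1/a}$, so that $m\le k\le N^{1/b}$. For the upper bound, apply Theorem \ref{thm:est}(a) with $r=\lfloor m/C_1\rfloor$ and $\kappa=C_2\tau_r/N\asymp k^{-a}$. Then $B_{\exp}(\kappa)\lesssim k^{1-b}$ and $(r+D(\kappa))/N\lesssim k/N\le k^{1-b}$.

For the lower bound take $j=\lceil36k\rceil$, which is at most $N/(10\log N)$ for large $N$. We have
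\[
\sum_{m<i\le j}i^{-a}\ge m(2m)^{-a}=N(2k)^{-a}\ge18N\lambda_{j+1}.
\]
Theorem \ref{thm:rank}, applied conditionally on $\Sigma$, gives risk $\gtrsim k^{1-b}=(Nm^{a-1})^{-(b-1)/a}$.

(iii) Let $\lambda_1=1$, $\lambda_2=N^{-2}$ and $\kappa=\lambda_2/\log N$. Add $N^2$ further eigenvalues equal to $\kappa/(C_2N)$, and let $u=v_2$. Then $\tau_2=N\kappa/C_2$, $D(\kappa)\le3$ and $B_{\exp}(\kappa)=N^{-2}$. Theorem \ref{thm:est}(c) with $r=2$ gives expected risk $O(1/N)$, and so does \eqref{eq:trunc} with $k=2$.

For large $N$, Lemma \ref{lem:null} applies with $k=2$ and gives $1-T_2\gtrsim1/\log N$. By Lemma \ref{lem:filter}, every filter has risk $\gtrsim1/\log^2N$.

Finally take $G=I$. If $\eta\le N/2$, then $\phi(\eta\lambda_2)\ge1-N\eta\lambda_2\ge1/2$, and the first term of \eqref{eq:dec} is at least $1/4$. If $\eta>N/2$, then by \eqref{eq:noiselb} the term $s=N-1$ in \eqref{eq:dec} is at least $\eta^2/N^2>1/4$.
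\end{proof}

\end{document}
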